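# A proximal method of multipliers for semidefinite programming with near-optimal gradient complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex homogeneous quadratically constrained problems whose variable may have several columns, that is, semidefinite programs in factorized form. The variable lies in the unit ball, and the data matrices have order $n$ and spectral norm at most one. Cost is the number of evaluations, at single vectors, of the $m$ constraints and of the Lagrangian gradient. For every feasible problem, a randomized linearized proximal method of multipliers returns, with high probability, an explicit $\varepsilon$-feasible and globally $\varepsilon$-optimal point with $\tilde O(\varepsilon^{-1})$ columns after $\tilde O(\varepsilon^{-3/2})$ evaluations. The dimensions enter only through logarithms, and neither a feasible start nor a constraint qualification is needed. To our knowledge, the best earlier bound of this kind is $\tilde O(\varepsilon^{-5/2})$. We also prove that every randomized algorithm that returns an explicit $\varepsilon$-feasible point needs $\Omega(\varepsilon^{-3/2})$ evaluations in the worst case. The main new device is a proximal term with logarithmically many centers, which are replaced on different time scales.

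**2020 AMS Subject Classification:** Primary 90C22, 65K05, 90C60; Secondary 90C06, 68W20.

## 1 Introduction

This paper is about the quadratically constrained problem

$$
\begin{aligned}
\operatorname*{minimize}_{x\in\mathbb R^{n\times q}}\quad & f(x):=\langle x,A_0x\rangle\\
\text{subject to}\quad & g_i(x):=\langle x,A_ix\rangle-b_i\le 0,\qquad i=1,\dots,m,
\end{aligned}
\tag{1.1}
$$

where the $A_i$ are symmetric and possibly indefinite. An equality constraint is written as two inequalities. For $q=1$, even deciding feasibility is NP-hard. Here the solver may choose the width $q$. Problem (1.1) is then the Burer–Monteiro form [10] of the semidefinite program (SDP) in $X=xx^\top$ with constraints

$$
X\succeq0,\qquad G(X):=\big(\langle A_i,X\rangle-b_i\big)_{i=1}^m\le0 .
$$

The proximal augmented Lagrangian method (P-ALM) of Rockafellar [27] applies proximal steps to the primal variable and to the multipliers. Its linearized version, in primal-dual form [13, 29], reads

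$$
\begin{aligned}
y^{k+1}&=\operatorname*{argmax}_y\ \big\{\rho\langle y,G(X^k)\rangle-D(y,y^k)\big\},\\
X^{k+1}&=\operatorname*{argmin}_X\ \big\{\rho\langle 2y^{k+1}-y^k,G(X)\rangle+D(X,X^k)\big\}
\end{aligned}
\tag{1.2}
$$

for a feasibility problem, where $\rho>0$ is the penalty parameter. A Euclidean distance $D$ gives the classical multiplier update, and the relative entropy gives the exponential one [31]. With the entropy, (1.2) needs only $\tilde O(1/\varepsilon)$ iterations. However, $X^k$ has full rank, so computing $G(X^k)$ amounts to evaluating the constraints at $n$ vectors.

### 1.1 Motivation and contributions

Adeoye, Latafat and Bemporad [1] showed that a nonconvex P-ALM reaches approximate KKT points without a constraint qualification, provided that it starts from a feasible point. They obtain that point from a nonconvex phase I problem, which can fail. All their test problems have linear or quadratic constraints. They measure infeasibility in the maximum norm and cost in gradient evaluations, and they leave complexity estimates open.

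This suggests a basic question. *How many gradient evaluations does phase I require for quadratic constraints, once extra columns make it tractable?* By bisection on the objective value, the answer is also the cost of solving (1.1) globally, up to logarithmic factors.

Among bounds that depend only logarithmically on $m$ and $n$, the best one we know is $\tilde O(\varepsilon^{-5/2})$. It is attained by the randomized mirror-prox method of Baes, Bürgisser and Nemirovski [6] and by the rank-one sketch of Carmon, Duchi, Sidford and Tian [11]; see also [4, 5, 18]. These methods draw $\tilde O(\varepsilon^{-2})$ random vectors and spend $\tilde O(\varepsilon^{-1/2})$ evaluations on each.

Under the normalization of Assumption 2.1, we show that the correct exponent is $3/2$.

- **Upper bound.** Phase I can be solved to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-3/2})$ evaluations (Theorem 3.1), and so can every feasible instance of (1.1) (Corollary 3.2). The method is randomized and returns an explicit point of width $\tilde O(1/\varepsilon)$.
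- **Lower bound.** Every randomized algorithm that returns an explicit $\varepsilon$-feasible point, of any width, needs $\Omega(\varepsilon^{-3/2})$ evaluations on some feasible instance of size polynomial in $1/\varepsilon$ (Theorem 5.1). On that instance, width $\Omega(1/\varepsilon)$ is necessary.

These are not complexity bounds for the algorithm of [1], and they do not produce solutions of width one.

#### 1.1.1 Proximal centers on several time scales

The Hutch++ estimator [25] approximates all the numbers $\langle A_i,\Delta\rangle$ from $O(s)$ products with a matrix $\Delta$. Its error is of order $\|\Delta\|_1/s$, up to a logarithm. We apply it to differences of iterates, so we need iterates that move little over short and long periods alike.

To obtain such iterates, we replace the proximal term in (1.2) by

$$
\theta D(\cdot,z^0)+\sum_{\ell=0}^{L}2^{-\ell}D(\cdot,\hat z_\ell),
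$$

where $z^0$ is the initial primal-dual point and the centers $\hat z_\ell$ are past iterates. Center $\ell$ is replaced with probability $2^{-\ell}$, and its difference from center $\ell+1$ is sketched with about $2^\ell$ vectors.

The error of that sketch is proportional to $2^{-\ell}$, which is the weight of the proximal term that has to absorb it. Its expected cost per iteration is $O(1)$ vectors. The method therefore keeps the iteration count of (1.2), up to logarithms, while using logarithmically many vectors per iteration on average.

### 1.2 Other related work

Complexity bounds for reaching approximate KKT points from a feasible start are given in [19, 24]. Global guarantees for (1.1) based on its landscape require a generic cost and a width of order $\sqrt m$ [7]. Low-rank augmented Lagrangian solvers for SDP are developed in [2, 10, 17, 23, 34]. Smoothing [26] takes $\tilde O(1/\varepsilon)$ iterations, each with a dense matrix function. The recent sublinear-time algorithm [8] works in a different, sparse-access model.

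Several of our ingredients are borrowed.

- The sketch combines the randomized range finder [20] with Hutchinson's estimator, as in [25].
- Sketching differences along a given sequence of matrices comes from dynamic trace estimation [16, 33]. The second of these papers uses a binary tree.
- Absorbing the variance of a difference estimator into a proximal term is due to [3, 12]. In [3] there is one snapshot, which is replaced at random.
- Nested snapshots appear in [35] for smooth minimization.
- The lower bound uses Gaussian conditioning as in [9]. A determinant was used to measure progress on several eigenvectors in [30].

Our contributions are the multi-center proximal term, which makes the adaptively generated sequence cheap to track, and the matching hard instance.

### 1.3 Organization

Section 2 contains the assumptions and the oracle model. Section 3 presents the method and its guarantees, which are proved in Section 4. Section 5 proves the lower bound. The reduction from optimization to phase I and two auxiliary proofs are in the appendices.

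### 1.4 Notations

The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. The symbol $\|\cdot\|_1$ is the $1$-norm of a vector or the trace norm of a matrix. We set

$$
\mathcal A(X):=(\langle A_i,X\rangle)_{i=1}^m,\qquad A(y):=\sum_{i=1}^m y_iA_i .
$$

The unit simplex of $\mathbb R^m$ is $\mathcal Y$, the first coordinate vector is $\mathbf e_1$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. The functions $\exp$ and $\log$ act entrywise on vectors and spectrally on symmetric matrices. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $M^+$ is the pseudoinverse of $M$. The notation $\tilde O$ hides powers of $\log(2mn/\varepsilon)$. Arithmetic is exact.

## 2 Assumptions and preliminaries

**Assumption 2.1 (Problem assumptions).**

1. $\|A_i\|_{\rm op}\le1$ for $0\le i\le m$, and $|b_i|\le1$ for $1\le i\le m$.
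2. The first constraint is $\|x\|^2\le1$, that is, $A_1=I$ and $b_1=1$.

Any problem with a known bound on $\|x\|$ can be rescaled to this form, with the tolerance rescaled accordingly.

**Definition 2.2 (First-order oracle).** A call at $(u,y)\in\mathbb R^n\times\mathbb R^m$ returns $(\langle u,A_iu\rangle)_{i=1}^m$ and $A(y)u$. When there is an objective, $A_0$ is included among the matrices. The vector $b$ is known.

Thus one call evaluates the constraints and the Lagrangian gradient for one column. By polarization, two calls give $(\langle u,A_iu'\rangle)_{i=1}^m$.

The phase I problem is to make $\max_i g_i(x)$ small. Its dual function is

$$
\varphi(y):=\min_{X\succeq0,\ \operatorname{tr}X\le1}\langle y,G(X)\rangle=\min\{0,\lambda_{\min}(A(y))\}-\langle b,y\rangle .
$$

**Definition 2.3 ($\varepsilon$-solution of phase I).** A point $x$ is *$\varepsilon$-feasible* if $\max_ig_i(x)\le\varepsilon$. A pair $(x,y)$ with $y\in\mathcal Y$ is an *$\varepsilon$-solution of phase I* if

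$$
\max_i g_i(x)-\varphi(y)\le\varepsilon .
$$

For such a pair, either $x$ is $\varepsilon$-feasible or $\varphi(y)>0$. In the second case, $y$ certifies that (1.1) is infeasible at every width.

For $X\succeq0$ and $X'\succ0$, let

$$
D(X,X'):=\operatorname{tr}(X\log X-X\log X'-X+X').
$$

On $\mathcal Y$, let $D$ be the Kullback–Leibler divergence. Expanding the definitions gives, for matrices and likewise on $\mathcal Y$,

$$
\langle\log X-\log X',X-X''\rangle=D(X'',X)+D(X,X')-D(X'',X').
\tag{2.1}
$$

For pairs $z=(X,y)$ we write

$$
D(z,z'):=D(X,X')+D(y,y'),\qquad \operatorname{dist}(z,z'):=\|X-X'\|_1+2\|y-y'\|_1 .
$$

**Lemma 2.4 (Entropy bounds).** Let $X,X'\succ0$ have trace at most $16$, and let $y,y'\in\mathcal Y$ be positive. Then

$$
\|X-X'\|_1^2\le64D(X,X'),\qquad \|y-y'\|_1^2\le2D(y,y'),
$$

$$
\operatorname{dist}(z,z')^2\le72D(z,z'),\qquad |\langle y-y',\mathcal A(X-X')\rangle|\le6D(z,z').
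$$

The proof is in Appendix B. We also use the mean of the inverse Wishart distribution (see [20]): if $\Omega\in\mathbb R^{s\times t}$ is standard Gaussian and $t\ge s+2$, then

$$
\mathbb E\|\Omega^+\|^2=\frac{s}{t-s-1}.
\tag{2.2}
$$

## 3 A multi-center proximal ALM

**Parameters.** Fix $\varepsilon\in(0,1]$, and put $\sigma:=4(1+\log m)$ and $\Lambda:=1+\log(mn)$. Let $L$ be the least positive integer such that

$$
r:=2^L\ge400\,\sigma\Lambda(L+1)/\varepsilon .
\tag{3.1}
$$

Then $r=O(\varepsilon^{-1}\log^3(2mn/\varepsilon))$. Set

$$
\rho:=\frac1{200\sigma},\qquad \theta:=\frac{L+1}{r},\qquad \kappa:=\frac\theta\rho,\qquad \alpha:=\theta+\sum_{\ell=0}^L2^{-\ell},
$$

$$
K:=\lceil20r\log r\rceil,\qquad \delta:=r^{-4},\qquad s_0:=\lceil1800\log r\rceil .
$$

Note that $1\le\alpha\le3$, $r\ge1600\Lambda(L+1)$ and $\kappa\Lambda\le\varepsilon/2$.

**Primal iterates.** These are stored as vectors $w\in\mathbb R^m$, which represent

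$$
X(w):=\exp(-A(w)).
$$

The initial point is $w^0:=(\log n)\mathbf e_1$ and $y^0:=\mathbf 1/m$, so that $X^0:=X(w^0)=I/n$.

By [28, Theorem 4.1], $e^{-t}$ can be approximated uniformly on $[0,B]$ to within $\delta'$ by a polynomial of degree $O(\sqrt{\max\{B,\log(1/\delta')\}\log(1/\delta')})$. Apply this to $e^{t/2}=e^2e^{-(4-t)/2}$ with $\delta'=\delta/(200n)$. We get a polynomial $\pi$ with

$$
|\pi(t)^2-e^t|\le\delta/n\quad\text{on }[-4r,4],\qquad \deg\pi=O\big(\sqrt{r\log(nr)}\big).
\tag{3.2}
$$

Define $M(w):=\pi(-A(w))$ and $Y(w):=M(w)^2$. Multiplying a vector by either matrix takes $O(\deg\pi)$ calls.

**Sketches.** Let $\Delta$ be symmetric and $s\ge1$. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times(2s+1)}$ and $\Omega'\in\mathbb R^{n\times s}$. Let $U$ be the orthonormal factor in a thin QR factorization of $\Delta\Omega$, with $U=I$ if $2s+1\ge n$. With $P:=UU^\top$, define

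$$
\mathcal S_s(\Delta):=\mathcal A\Big(P\Delta+\tfrac1s(I-P)\Delta\Omega'\Omega'^\top\Big)\in\mathbb R^m .
$$

When $\Delta=M^2$ with $M$ symmetric, define also the factor

$$
\mathcal F_s(M):=\big[\,MU,\ \ s^{-1/2}M(I-P)\Omega'\,\big].
$$

Each takes $O(s)$ products with $\Delta$ or $M$ and at most $O(s)$ further calls. Every use draws new Gaussian matrices.

Algorithm 1 is the inner method. It receives a reference matrix $Y$ and an estimate $a$ of $G(Y)$. Center $\ell$ consists of a past iterate $(\hat w_\ell,\hat y_\ell)$ and an estimate $\hat a_\ell$ of $G(\hat Y_\ell)$, where $\hat Y_\ell:=Y(\hat w_\ell)$. We put $(\hat Y_{L+1},\hat a_{L+1}):=(Y,a)$.

---

**Algorithm 1: MC-P-ALM (multi-center linearized proximal ALM)**

**Require:** a reference $(Y,a)$.

Compute $a'=a+\mathcal S_r(Y(w^0)-Y)$, and set $(\hat w_\ell,\hat y_\ell,\hat a_\ell)=(w^0,y^0,a')$ for $0\le\ell\le L$.

**For** $k=0,\dots,K-1$:

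1. Let $y^{k+1}\in\mathcal Y$ be proportional to $\exp\big(\frac1\alpha\big[\rho\hat a_0+\sum_{\ell=0}^L2^{-\ell}\log\hat y_\ell\big]\big)$.
2. Set $w'=\frac1\alpha\big[\theta w^0+\sum_{\ell=0}^L2^{-\ell}\hat w_\ell+\rho(2y^{k+1}-y^k)\big]$.
3. Compute $T=\|M(w')\Omega\|^2/s_0$ with a standard Gaussian $\Omega\in\mathbb R^{n\times s_0}$. Set $w^{k+1}=w'+(\log2)\mathbf e_1$ if $T>12$, and $w^{k+1}=w'$ otherwise.
4. Draw $J\in\{0,\dots,L\}$, independently of the past, with $\mathbb P(J\ge\ell)=2^{-\ell}$.
5. Compute $a'=\hat a_{J+1}+\mathcal S_{2^J}\big(Y(w^{k+1})-\hat Y_{J+1}\big)$.
6. Set $(\hat w_\ell,\hat y_\ell,\hat a_\ell)=(w^{k+1},y^{k+1},a')$ for $0\le\ell\le J$.

**Return** $(w^K,y^K)$.

---

Steps 1 and 2 are (1.2) with the proximal term of Section 1.1.1. Step 3 halves the primal iterate when its trace is large. It needs only a crude trace estimate.

The outer method improves the reference. This makes a single matrix $X(w)$ accurate, rather than an average of such matrices, and an explicit factor can then be extracted cheaply.

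---

**Algorithm 2: Phase I by MC-P-ALM**

Set $Y^0=0$ and $a^0=-b$.

**For** $t=0,\dots,L$:

1. Let $(\bar w^t,\bar y^t)$ be the output of Algorithm 1 with reference $(Y^t,a^t)$.
2. Set $Y^{t+1}=Y(\bar w^t)$ and $a^{t+1}=a^t+\mathcal S_r(Y^{t+1}-Y^t)$.

**Return** $x=\mathcal F_r(M(\bar w^L))$ and $y=\bar y^L$.

Abort if the sum of $2^J$ over all inner iterations exceeds $8(L+1)^2K$.

---

**Theorem 3.1 (Complexity of phase I).** Let Assumption 2.1 hold and let $\varepsilon\in(0,1]$. Algorithm 2 makes

$$
O\big(\varepsilon^{-3/2}\log^8(2mn/\varepsilon)\big)
$$

oracle calls. With probability at least $1/2$, it returns an $\varepsilon$-solution $(x,y)$ of phase I. The matrix $x$ has at most $3r+1=\tilde O(1/\varepsilon)$ columns.

**Corollary 3.2 (Complexity of global optimization).** Let Assumption 2.1 hold. Suppose that (1.1) is feasible at some width, and let $f^\star$ be its optimal value over all widths. For $\varepsilon,\beta\in(0,1)$, a total of $\tilde O(\varepsilon^{-3/2}\log(2/\beta))$ calls suffices to find, with probability at least $1-\beta$, a point $x$ of width $\tilde O(1/\varepsilon)$ with

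$$
\max_ig_i(x)\le\varepsilon,\qquad f(x)\le f^\star+\varepsilon .
$$

Theorem 3.1 is proved at the end of Section 4, and Corollary 3.2 in Appendix A.

**Remark 3.3 (Running time).** Let $N_{\rm in}$ be $m+n$ plus the number of nonzero entries of the data. A call costs $O(N_{\rm in})$ operations, and the dense linear algebra of a sketch costs $O(ns^2)$. The sketch sizes are at most $r$ and sum to $\tilde O(r)$. The total is therefore $\tilde O(N_{\rm in}\varepsilon^{-3/2}+n\varepsilon^{-2})$ operations.

QR factorization has the same exponent as matrix multiplication [15], and this exponent is below $5/2$. With fast multiplication the dense cost of a sketch is thus $O(ns^{3/2})$, and the total becomes $\tilde O(N_{\rm in}\varepsilon^{-3/2})$.

## 4 Convergence analysis

Assumption 2.1 is in force throughout. We start with the accuracy of the sketches. The proof adapts [20, 25] and is given in Appendix B.

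**Lemma 4.1 (Sketch error).** For symmetric $\Delta$ and $M$, and for $s\ge1$, we have $\mathbb E\,\mathcal S_s(\Delta)=\mathcal A(\Delta)$ and

$$
\mathbb E\|\mathcal S_s(\Delta)-\mathcal A(\Delta)\|_\infty^2\le\frac{\sigma^2\|\Delta\|_1^2}{s^2},
\qquad
\mathbb E\|g(\mathcal F_s(M))-G(M^2)\|_\infty^2\le\frac{\sigma^2\|M^2\|_1^2}{s^2}.
$$

We analyze an *ideal run* of the algorithms. It never aborts. In Step 3 it replaces $T$ by $\operatorname{tr}X(w')$ whenever the two differ by more than $4$.

**Lemma 4.2 (Control of the primal iterates).** In the ideal run, the following hold.

1. $\operatorname{tr}X(w^k)\le16$ and $\|X(w^k)-Y(w^k)\|_1\le\delta$ for all $k$.
2. If $w^{k+1}\ne w'$, then $\operatorname{tr}X(w^{k+1})\ge4$.

Moreover, Algorithm 2 coincides with its ideal run with probability at least $3/4$.

*Proof.* Let $R:=\log n+3/\theta\le4r$. Suppose that all previous iterates satisfy $\|w\|_1\le R$ and $\operatorname{tr}X(w)\le16$, as $w^0$ does. Then

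$$
\|w'\|_1\le\frac{\theta\log n+(\alpha-\theta)R+3\rho}{\alpha}=R-\frac{3-3\rho}\alpha\le R-\log2 ,
$$

so $\|w^{k+1}\|_1\le R$. The function $\operatorname{tr}\exp$ is monotone and convex, so $\operatorname{tr}X(w')\le16e^{3\rho}\le32$.

If $T>12$, this trace lies in $(8,32]$ and is halved. Otherwise it is at most $16$. This completes the induction and proves item 2. The spectra of $-A(w')$ and $-A(w^{k+1})$ lie in $[-4r,4]$, as does that of $-A(w^0)$. Hence (3.2) gives item 1, and also $\|X(w')-Y(w')\|_1\le\delta$.

For $c_j\ge0$ and independent standard Gaussians $\gamma_j$, [22, Lemma 1] gives

$$
\mathbb P\Big(\Big|\sum_jc_j(\gamma_j^2-1)\Big|>2\|c\|\sqrt u+2\|c\|_\infty u\Big)\le2e^{-u}.
$$

The variable $T-\operatorname{tr}Y(w')$ has this form, with $\|c\|\le33/\sqrt{s_0}$ and $\|c\|_\infty\le33/s_0$. Taking $u=3\log r$ shows that it exceeds $3$ in absolute value with probability at most $2r^{-3}$. There are $(L+1)K\le r^2$ tests, so some $T$ is replaced with probability at most $2/r\le1/8$.

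Finally, $\mathbb E\,2^J\le L+1$. By Markov's inequality, the abort condition has probability at most $1/8$. ∎

The error $\zeta:=a-G(Y)$ of the reference stays fixed during Algorithm 1, where it acts as a perturbation of $b$. The relevant saddle function is therefore

$$
\mathcal L_\zeta(X,y):=\langle y,G(X)+\zeta\rangle+\kappa D(X,X^0)-\kappa D(y,y^0),\qquad X\succeq0,\ y\in\mathcal Y .
$$

It is strictly convex and coercive in $X$, and strictly concave in $y$. It thus has a unique saddle point $z^\star(\zeta)=(X^\star,y^\star)$. Both components are positive because the entropy has infinite slope at the boundary. They satisfy

$$
A(y^\star)+\kappa(\log X^\star-\log X^0)=0,\qquad
-G(X^\star)-\zeta+\kappa(\log y^\star-\log y^0)\in\mathbb R\mathbf 1 .
\tag{4.1}
$$

**Lemma 4.3 (The perturbed saddle point).** Let $\|\zeta\|_\infty,\|\zeta'\|_\infty\le1/4$, and write $z^0=(X^0,y^0)$. Then:

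1. $\operatorname{tr}X^\star(\zeta)\le4$ and $D(z^\star(\zeta),z^0)\le7\Lambda$;
2. $\max_iG_i(X^\star(\zeta))-\varphi(y^\star(\zeta))\le\kappa\Lambda+2\|\zeta\|_\infty$;
3. $\|X^\star(\zeta)-X^\star(\zeta')\|_1\le3\|\zeta-\zeta'\|_\infty/\kappa$.

*Proof.* We have $\mathcal L_\zeta(X^\star,y)\le\mathcal L_\zeta(X,y^\star)$ and $D(y,y^0)\le\log m$. Maximizing over $y$ gives, for every $X\succeq0$,

$$
\max_iG_i(X^\star)\le\langle y^\star,G(X)\rangle+2\|\zeta\|_\infty+\kappa\log m+\kappa D(X,X^0).
$$

With $X=X^0$ this yields $\operatorname{tr}X^\star-1\le2+\frac12+\frac12$. It follows that $D(X^\star,X^0)\le4\log4+4\log n+1$, which proves item 1. If $\operatorname{tr}X\le1$, then $D(X,X^0)\le1+\log n$. Minimizing over such $X$ proves item 2.

For item 3, let $(X,y)$ and $(X',y')$ be the two saddle points. Subtract their conditions (4.1), and pair the results with $X-X'$ and $y-y'$. The bilinear terms cancel, leaving

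$$
\kappa\langle\log X-\log X',X-X'\rangle+\kappa\langle\log y-\log y',y-y'\rangle=\langle\zeta-\zeta',y-y'\rangle .
$$

By (2.1) and Lemma 2.4, the left side is at least $\frac\kappa{32}\|X-X'\|_1^2+\kappa\|y-y'\|_1^2$. The right side is at most $\kappa\|y-y'\|_1^2+\|\zeta-\zeta'\|_\infty^2/(4\kappa)$. Since $\sqrt8\le3$, the claim follows. ∎

A sketch is reused for many iterations, so later iterates depend on its error. The next lemma identifies the centering that survives. Define

$$
\xi_\ell:=\hat a_\ell-\hat a_{\ell+1}-\mathcal A(\hat Y_\ell-\hat Y_{\ell+1}),\qquad0\le\ell\le L .
$$

**Lemma 4.4 (Stored errors).** Fix the reference and a point $y\in\mathcal Y$. At the start of every iteration of the ideal run of Algorithm 1,

$$
\mathbb E\langle\xi_\ell,\hat y_\ell-y\rangle=0,\qquad
\mathbb E\|\xi_\ell\|_\infty^2\le\sigma^24^{-\ell}\,\mathbb E\|\hat Y_\ell-\hat Y_{\ell+1}\|_1^2 .
$$

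*Proof.* We use induction on the iteration, and condition on $J$.

- If $J<\ell$, then $(\xi_\ell,\hat y_\ell,\hat Y_\ell,\hat Y_{\ell+1})$ does not change. This event is independent of the past, so the induction hypothesis applies.
- If $J=\ell$, then $\xi_\ell$ is the error of a sketch of size $2^\ell$. It is drawn after the new $\hat y_\ell$ and $\hat Y_\ell$ have been determined, so Lemma 4.1 applies.
- If $J>\ell$, then $\xi_\ell=0$.

The initialization is the case $J=L$. ∎

The central estimate follows.

**Theorem 4.5 (Contraction relative to the reference).** Fix $(Y,a)$ such that $\zeta=a-G(Y)$ satisfies $\|\zeta\|_\infty\le1/4$, and let $z^\star=z^\star(\zeta)$. The output $z^K=(X(w^K),y^K)$ of the ideal run of Algorithm 1 satisfies

$$
\mathbb E\operatorname{dist}(z^K,z^\star)^2\le\tfrac1{16}\|Y-X^\star\|_1^2+r^{-2}.
$$

*Proof.* Write $X^k=X(w^k)$ and $z^k=(X^k,y^k)$. Let $\hat z_\ell=(\hat X_\ell,\hat y_\ell)$, with $\hat X_\ell=X(\hat w_\ell)$, be the centers at the start of iteration $k$. Center $0$ is always replaced, so $\hat z_0=z^k$. Sums over $\ell$ run from $0$ to $L$.

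All the expectations below are finite. Indeed, $w^k$ is bounded, and $\|\log y^k\|_\infty$ grows at most linearly in the past estimates $\hat a_0$.

*Step 1: one iteration.* Steps 1–3 of the algorithm say that

$$
\begin{aligned}
\rho A(2y^{k+1}-y^k)+\theta(\log X^{k+1}-\log X^0)+\sum_\ell2^{-\ell}(\log X^{k+1}-\log\hat X_\ell)&=-\tau I,\\
-\rho\hat a_0+\theta(\log y^{k+1}-\log y^0)+\sum_\ell2^{-\ell}(\log y^{k+1}-\log\hat y_\ell)&\in\mathbb R\mathbf 1,
\end{aligned}
$$

where $\tau\in\{0,\alpha\log2\}$. Lemmas 4.2 and 4.3 give $\tau\operatorname{tr}(X^{k+1}-X^\star)\ge0$. Summing the definitions of the $\xi_\ell$ gives

$$
\hat a_0=G(X^k)+\zeta+\xi,\qquad \xi:=\sum_\ell\xi_\ell+\mathcal A(\hat Y_0-X^k).
$$

Subtract $\rho$ times (4.1) from the two update relations. Pair the results with $X^{k+1}-X^\star$ and $y^{k+1}-y^\star$, and add. With $B_k:=\rho\langle y^k-y^\star,\mathcal A(X^k-X^\star)\rangle$, the bilinear terms are

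$$
\begin{aligned}
&\rho\langle2y^{k+1}-y^k-y^\star,\mathcal A(X^{k+1}-X^\star)\rangle-\rho\langle y^{k+1}-y^\star,\mathcal A(X^k-X^\star)\rangle\\
&\qquad=B_{k+1}-B_k+\rho\langle y^{k+1}-y^k,\mathcal A(X^{k+1}-X^k)\rangle .
\end{aligned}
$$

Apply (2.1) and Lemma 2.4, and discard the nonnegative term $\theta D(z^{k+1},z^\star)$. This gives

$$
\begin{aligned}
&\alpha D(z^\star,z^{k+1})+B_{k+1}+\sum_\ell2^{-\ell}D(z^{k+1},\hat z_\ell)\\
&\qquad\le\sum_\ell2^{-\ell}D(z^\star,\hat z_\ell)+B_k+6\rho D(z^{k+1},\hat z_0)+\rho\langle\xi,y^{k+1}-y^\star\rangle .
\end{aligned}
\tag{4.2}
$$

*Step 2: each center absorbs its own error.* By Lemma 4.4, we may replace $y^\star$ by $\hat y_\ell$ in $\mathbb E\langle\xi_\ell,y^{k+1}-y^\star\rangle$. Lemma 2.4 and Young's inequality then give

$$
\begin{aligned}
\rho\,\mathbb E\langle\xi_\ell,y^{k+1}-y^\star\rangle
&\le2^{-\ell-1}\mathbb ED(y^{k+1},\hat y_\ell)+\rho^22^\ell\,\mathbb E\|\xi_\ell\|_\infty^2\\
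&\le2^{-\ell}\,\mathbb E\Big[\tfrac12D(y^{k+1},\hat y_\ell)+\rho^2\sigma^2\|\hat Y_\ell-\hat Y_{\ell+1}\|_1^2\Big].
\end{aligned}
$$

The triangle inequality and Lemma 2.4 yield

$$
\begin{aligned}
\|\hat Y_\ell-\hat Y_{\ell+1}\|_1^2&\le192D(X^{k+1},\hat X_\ell)+192D(X^{k+1},\hat X_{\ell+1})+12\delta^2\qquad(\ell<L),\\
\|\hat Y_L-Y\|_1^2&\le192D(X^\star,\hat X_L)+3\|Y-X^\star\|_1^2+3\delta^2 .
\end{aligned}
$$

After summation over $\ell$, the term $D(X^{k+1},\hat X_\ell)$ has coefficient at most $576\rho^2\sigma^22^{-\ell}\le2^{-\ell-1}$. Also $6\rho\le1/2$. Hence the sum on the left of (4.2) absorbs all the divergences between the new iterate and the centers.

The last part of $\xi$ contributes at most $2\rho\delta$, and $2\rho\delta+24\rho^2\sigma^2\delta^2\le\delta$. Using also $192\rho^2\sigma^2\le1/2$, we obtain

$$
\mathbb E\big[\alpha D(z^\star,z^{k+1})+B_{k+1}\big]
\le\mathbb E\Big[\sum_\ell2^{-\ell}D(z^\star,\hat z_\ell)+B_k+\tfrac1{2r}D(z^\star,\hat z_L)\Big]+\omega,
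\tag{4.3}
$$

where $\omega:=3\rho^2\sigma^2\|Y-X^\star\|_1^2/r+\delta$.

*Step 3: a Lyapunov function.* Put $c_\ell:=1+2^\ell/r\in[1,2]$, so that $\sum_\ell c_\ell2^{-\ell}=\alpha$. Define

$$
S_k:=\sum_\ell D(z^\star,\hat z_\ell),\qquad \Psi_k:=\sum_\ell c_\ell D(z^\star,\hat z_\ell)+B_k .
$$

Since $|B_k|\le6\rho D(z^\star,\hat z_0)$, we have $\frac12S_k\le\Psi_k\le\frac52S_k$.

Center $\ell$ is replaced by $z^{k+1}$ with probability $2^{-\ell}$, independently of the past. Therefore

$$
\mathbb E\Psi_{k+1}=\mathbb E\Big[\sum_\ell c_\ell(1-2^{-\ell})D(z^\star,\hat z_\ell)+\alpha D(z^\star,z^{k+1})+B_{k+1}\Big].
$$

Now $c_\ell(1-2^{-\ell})+2^{-\ell}=c_\ell-1/r$. So (4.3) gives

$$
\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\tfrac1{2r}\mathbb ES_k+\omega\le\big(1-\tfrac1{5r}\big)\mathbb E\Psi_k+\omega .
$$

Hence $\mathbb E\Psi_K\le r^{-4}\Psi_0+5r\omega$. Lemma 4.3 and (3.1) give $144\Psi_0\le2520(L+1)\Lambda\le2r$. Lemma 2.4 gives $\operatorname{dist}(z^K,z^\star)^2\le144\Psi_K$. Consequently,

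$$
\mathbb E\operatorname{dist}(z^K,z^\star)^2\le2160\rho^2\sigma^2\|Y-X^\star\|_1^2+722r^{-3}.
$$

The claim follows from $\rho\sigma=1/200$ and $r\ge1600$. ∎

It remains to follow the references through the outer iterations.

**Proof of Theorem 3.1.** Consider the ideal run. Put $\zeta^t:=a^t-G(Y^t)$, so that $\zeta^0=0$, and put $\bar z^t:=(X(\bar w^t),\bar y^t)$. Let $\chi_t$ be the indicator of the event that $\|\zeta^j\|_\infty\le1/4$ for all $j\le t$. Define $d_t,e_t,h_t\ge0$ by

$$
\begin{aligned}
d_t^2&=\mathbb E\big[\chi_t\|Y^t-X^\star(\zeta^t)\|_1^2\big],\\
e_t^2&=\mathbb E\big[\chi_t\operatorname{dist}(\bar z^t,z^\star(\zeta^t))^2\big],\\
h_t^2&=\mathbb E\big[\chi_t\|\zeta^{t+1}-\zeta^t\|_\infty^2\big].
\end{aligned}
$$

Theorem 4.5, applied conditionally on the past, gives $e_t\le d_t/4+1/r$. The increment $\zeta^{t+1}-\zeta^t$ is the error of $\mathcal S_r(Y^{t+1}-Y^t)$. By Lemma 4.1,

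$$
h_t\le\frac\sigma r(d_t+e_t+\delta)\le\frac\sigma r\Big(\frac54d_t+\frac2r\Big).
$$

We have $\chi_{t+1}\le\chi_t$ and $\sigma/(r\kappa)\le1/200$. Item 3 of Lemma 4.3 therefore gives

$$
d_{t+1}\le e_t+\delta+\frac{3h_t}\kappa\le\frac{d_t}2+\frac3r .
$$

Since $d_0\le4$, we get $d_t\le4\cdot2^{-t}+6/r$. Thus $e_L\le4/r$ and $\sum_{t<L}h_t\le15\sigma/r$.

Collect the errors in the random variable

$$
Z:=2\sum_{t<L}\chi_t\|\zeta^{t+1}-\zeta^t\|_\infty+\chi_L\operatorname{dist}(\bar z^L,z^\star(\zeta^L))+\delta+\|g(x)-G(Y^{L+1})\|_\infty .
$$

Since $\|Y^{L+1}\|_1\le17$, Lemma 4.1 bounds the mean of the last term by $17\sigma/r$. Hence $\mathbb EZ\le49\sigma/r\le\kappa/4$, and $Z\le\kappa$ with probability at least $3/4$.

Suppose that $Z\le\kappa$. Since $\kappa\le1/2$, induction on $t$ shows that $\chi_t=1$ for all $t\le L$. The function $(X,y)\mapsto\max_iG_i(X)-\varphi(y)$ is $1$-Lipschitz for $\operatorname{dist}$. Item 2 of Lemma 4.3 now gives

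$$
\max_ig_i(x)-\varphi(y)\le\kappa\Lambda+Z\le2\kappa\Lambda\le\varepsilon .
$$

By Lemma 4.2, the actual run succeeds with probability at least $3/4-1/4=1/2$.

Because of the abort rule, the sketches and trace tests involve $O(L^2K)=O(r\log^3r)$ vectors in total. Each costs $O(\sqrt{r\log(nr)})$ calls. Substituting $r=O(\varepsilon^{-1}\log^3(2mn/\varepsilon))$ gives the stated bound. ∎

## 5 A matching lower bound

**Theorem 5.1 (Lower complexity bound).** There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are $n=O(\varepsilon^{-5})$ and $m=O(\varepsilon^{-2})$ such that, for every randomized algorithm that makes at most $c\,\varepsilon^{-3/2}$ oracle calls and outputs a matrix $x$ of any width, some instance of these dimensions satisfies the following.

1. Assumption 2.1 holds, and the constraints are feasible at some width.
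2. Every $\varepsilon$-feasible point has at least $c/\varepsilon$ columns.
3. The output is $\varepsilon$-feasible with probability less than $1/2$.

The instance forces a solution to contain about $1/\varepsilon$ independent vectors. Each is an approximate null vector of a random matrix, and finding one takes about $\varepsilon^{-1/2}$ calls. The next lemma is what prevents an algorithm from sharing this work among the vectors.

**Lemma 5.2 (A determinant bound).** Let $E\in\mathbb R^{n\times k}$ have orthonormal columns, let $\Pi$ be an orthogonal projector, and let $N=\Pi N\Pi$ be nilpotent. Suppose that $0<\vartheta\le1/4$ and

$$
N^\top N+EE^\top\preceq(1+4\vartheta)\Pi .
$$

Put $H:=(I+N)^\top(I+N)$ and $\Sigma:=(E^\top H^{-1}E)^{-1}$. Then $H\succeq E\Sigma E^\top$, and at most $6\vartheta\operatorname{rank}\Pi$ eigenvalues of $\Sigma$ are less than or equal to $2\vartheta$.

*Proof.* Nilpotency gives $\det H=1$, so $H\succ0$. The matrix $H^{-1/2}E\Sigma E^\top H^{-1/2}$ is an orthogonal projector, which proves the first claim.

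Let $s:=\sqrt{1+4\vartheta}$ and $F:=I+(s-1)\Pi+N/s$. Then $\det F=s^{\operatorname{rank}\Pi}$, and

$$
F^\top F-H=(1-s^{-2})(s^2\Pi-N^\top N)\succeq2\vartheta EE^\top .
$$

Therefore

$$
\det(I+2\vartheta\Sigma^{-1})=\det(H+2\vartheta EE^\top)\le(\det F)^2\le e^{4\vartheta\operatorname{rank}\Pi}.
$$

Every eigenvalue of $\Sigma$ contributes a factor of at least $1$ on the left. Those not exceeding $2\vartheta$ contribute at least $2$. Since $4/\log2<6$, the second claim follows. ∎

**Proof of Theorem 5.1.** Throughout, $\varepsilon$ is sufficiently small, and $o(1)$ refers to $\varepsilon\to0$, uniformly over algorithms.

*Step 1: the instance.* Let $k$ be the largest power of two with $k\le1/(48\varepsilon)$. Set

$$
\vartheta:=26\sqrt\varepsilon,\qquad Q:=\Big\lfloor\frac k{100\vartheta}\Big\rfloor,\qquad p:=\lceil\varepsilon^{-5}\rceil,\qquad n:=p+k+1+\lceil\vartheta p\rceil .
$$

Then $Q=\Theta(\varepsilon^{-3/2})$, $\vartheta\le1/50$ and $n/p\le1+2\vartheta$.

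Let $\Gamma\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1/p)$ entries. Let $E$ consist of the first $k$ coordinate vectors, and let $S:=\operatorname{diag}(\sqrt\vartheta I_k,I_{n-k})$.

Index the coordinates of $\mathbb R^k$ by $\mathbb F_2^{\log_2k}$. The real Pauli matrices, defined by $W_{a,b}\mathbf e_j=(-1)^{b\cdot j}\mathbf e_{j+a}$, are $k^2$ signed permutation matrices. They form an orthogonal basis of $\mathbb R^{k\times k}$, and each has squared Frobenius norm $k$.

The constraints are

$$
\|x\|^2\le1,\qquad \tfrac15\|\Gamma Sx\|^2\le0,\qquad
\pm\Big\langle W_{a,b},\,E^\top xx^\top E-\frac{I}{16k}\Big\rangle\le0\quad\text{for all }a,b .
\tag{5.1}
$$

Replacing $W_{a,b}$ by its symmetric part puts them in the form (1.1), with $m=2k^2+2$. We take $A_0=0$. Only the second constraint is random, and we let the algorithm know all the others.

By [14],

$$
\mathbb P\big(\|\Gamma\|_{\rm op}>1+\sqrt{n/p}+u\big)\le e^{-pu^2/2}.
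$$

So $\|\Gamma\|_{\rm op}^2\le5$, and hence Assumption 2.1 holds, with probability $1-o(1)$.

Split $\Gamma=[\Gamma',\Gamma'']$ after column $k$, and consider

$$
x^\star:=\frac1{\sqrt{16k}}\begin{bmatrix}I_k\\-\sqrt\vartheta\,(\Gamma'')^+\Gamma'\end{bmatrix}.
$$

Almost surely, this point satisfies all the constraints except possibly the first. By (2.2),

$$
\mathbb E\|(\Gamma'')^+\Gamma'\|^2=\frac{kp}{n-k-p-1}\le\frac k\vartheta .
$$

Markov's inequality gives $\|x^\star\|^2\le1$ with probability at least $14/15$. Hence item 1 holds with probability at least $14/15-o(1)$.

*Step 2: approximate feasibility forces large rank.* Let $x$ be $\varepsilon$-feasible and put $B:=E^\top xx^\top E$. Parseval's identity in the Pauli basis gives $\|B-I/(16k)\|^2\le k\varepsilon^2$. The number of eigenvalues of $B$ below $1/(32k)$ is thus at most $k(32k\varepsilon)^2\le k/2$. So there is an orthogonal projector $P_1$ with

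$$
B\succeq\frac{P_1}{32k},\qquad\operatorname{rank}P_1\ge\frac k2 .
\tag{5.2}
$$

This proves item 2.

*Step 3: what $Q$ calls reveal.* Condition on the random seed of the algorithm, and pad the run to exactly $Q$ calls. We construct orthonormal vectors $v_1,\dots,v_Q\in\mathbb R^n$ and $u_1,\dots,u_Q\in\mathbb R^p$. Let $V_i$ and $U_i$ hold the first $i$ of them, and put

$$
\Gamma_i:=(I-U_iU_i^\top)\Gamma(I-V_iV_i^\top).
$$

If call $i$ is made at the vector $u$, choose a unit vector $v_i$, orthogonal to the previous ones, such that $Su\in\operatorname{range}V_i$. Define

$$
\beta_i:=\|\Gamma_{i-1}v_i\|,\qquad u_i:=\Gamma_{i-1}v_i/\beta_i,\qquad h_i:=(I-V_iV_i^\top)\Gamma^\top u_i .
$$

By induction, $\operatorname{range}(\Gamma V_i)=\operatorname{range}U_i$ almost surely, and

$$
\Gamma^\top u_i=\beta_iv_i+h_i .
\tag{5.3}
$$

At call $i$, reveal $\Gamma v_i$ and $\Gamma^\top u_i$. Together with the earlier revealed vectors, they determine $\Gamma^\top\Gamma Su$, and hence the oracle's answer.

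We claim that, given everything revealed through call $i$, the matrix $\Gamma_i$ has independent $\mathcal N(0,1/p)$ entries in orthonormal bases of the two orthogonal complements. This holds for $i=0$. The vector $v_i$ is determined by the past, so by rotational invariance $\Gamma v_i$ reveals one column of $\Gamma_{i-1}$. That column determines $u_i$ and is independent of the remaining columns. Then $\Gamma^\top u_i$ reveals one row of the remaining block, and what is left is $\Gamma_i$. This proves the claim.

The same argument shows that $p\beta_i^2$ is chi-squared with $p-i+1$ degrees of freedom. It also shows that, given the past, $h_i$ has law $\mathcal N(0,(I-V_iV_i^\top)/p)$.

Let $C:=[E,h_1,\dots,h_Q]$. The matrix $\mathbb E\,C^\top C$ is diagonal, with entries at most $n/p$. Every entry of $C^\top C$ has variance at most $4/p$. Therefore

$$
\mathbb P\big(\|C^\top C-\mathbb E\,C^\top C\|>\vartheta/2\big)\le\frac{16(k+Q)^2}{p\vartheta^2}=o(1).
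$$

Next, $\beta_i^2$ has mean at least $1-Q/p$ and variance at most $2/p$. By Chebyshev's inequality and a union bound, $\min_i\beta_i^2\ge1-\vartheta$ with probability $1-o(1)$.

Finally, let $x$ be the output, and put $z:=Sx$ and $\nu:=\|(I-V_QV_Q^\top)z\|^2$. Given the revealed data, $\|\Gamma_Qz\|^2$ has mean $(1-Q/p)\nu$ and variance at most $2\nu^2/p$.

Thus, with probability $1-o(1)$,

$$
\|C\|_{\rm op}^2\le1+\tfrac52\vartheta,\qquad\min_i\beta_i^2\ge1-\vartheta,\qquad\|\Gamma_Qz\|^2\ge\tfrac12\nu .
\tag{5.4}
$$

*Step 4: under (5.4), the output is not $\varepsilon$-feasible.* Put

$$
N:=\sum_{i=1}^Q\beta_i^{-1}v_ih_i^\top ,
$$

and let $\Pi$ project onto the span of the columns of $C$ and $V_Q$. Then $N=\Pi N\Pi$ and $\operatorname{rank}\Pi\le k+2Q$.

The range of $N$ lies in that of $V_Q$. Also $Nv_j\in\operatorname{range}V_{j-1}$, because $h_i$ is orthogonal to $v_1,\dots,v_i$. So $N$ is nilpotent. By (5.4),

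$$
N^\top N+EE^\top\preceq\frac{CC^\top}{1-\vartheta}\preceq(1+4\vartheta)\Pi .
$$

Lemma 5.2 applies, and $6\vartheta(k+2Q)\le k/4$. Hence $\Sigma\succeq2\vartheta P_2$ for an orthogonal projector $P_2$ of rank at least $3k/4$.

By (5.3) and (5.4),

$$
\|\Gamma z\|^2=\sum_{i=1}^Q\beta_i^2\big\|z^\top(v_i+h_i/\beta_i)\big\|^2+\|\Gamma_Qz\|^2
\ge\tfrac12\|(I+N)z\|^2\ge\tfrac\vartheta2\langle\Sigma,B\rangle ,
$$

where the last step uses $H\succeq E\Sigma E^\top$ and $E^\top z=\sqrt\vartheta E^\top x$.

Suppose that $x$ is $\varepsilon$-feasible. Then (5.2) holds, and

$$
\operatorname{tr}(P_1P_2)\ge\operatorname{rank}P_1+\operatorname{rank}P_2-k\ge k/4 .
$$

Thus $\langle\Sigma,B\rangle\ge\vartheta/64$, and

$$
\tfrac15\|\Gamma Sx\|^2\ge\frac{\vartheta^2}{640}=\frac{676}{640}\,\varepsilon>\varepsilon .
$$

This contradicts $\varepsilon$-feasibility for the second constraint in (5.1).

The algorithm therefore succeeds with probability $o(1)$ over $\Gamma$ and its own seed. Since item 1 holds with probability at least $14/15-o(1)$, some instance satisfies all three items. ∎

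## 6 Conclusions

Under Assumption 2.1, the randomized gradient complexity of computing an explicit approximate solution of a factorized SDP is $\varepsilon^{-3/2}$, up to logarithmic factors. The necessary width is $\varepsilon^{-1}$, again up to logarithms. A linearized proximal method of multipliers attains both bounds without a feasible start, once its proximal term has centers on several time scales.

The results are theoretical. We have not optimized the constants, analyzed rounding errors or run experiments. The lower bound concerns explicit solutions, and we do not know whether the optimal value alone can be estimated more cheaply. It also remains to treat tolerances on the sum of the constraint violations, as needed for Max-Cut.

## Appendix A: From phase I to optimization

**Proof of Corollary 3.2.** For $t\in[-1,1]$, append the constraint $f(x)-t\le0$. Assumption 2.1 still holds. Run Algorithm 2 independently $j$ times with tolerance $\varepsilon/2$. Accept the level $t$ if some output is $(\varepsilon/2)$-feasible for the enlarged system. Checking an output costs one call per column.

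If $t\ge f^\star$, the enlarged system is feasible, so its dual function is nonpositive on the simplex. By Theorem 3.1, such a level is rejected with probability at most $2^{-j}$.

Since $f^\star\in[-1,1]$, test $t=1$ and then bisect $[-1,1]$. An accepted level becomes the upper endpoint, and a rejected level becomes the lower endpoint. Stop when the interval has length at most $\varepsilon/2$.

There are $O(\log(2/\varepsilon))$ tests. With $j=O(\log(2/\beta)+\log\log(4/\varepsilon))$, no level $t\ge f^\star$ is rejected, except with probability at most $\beta$. The lower endpoint then stays at most $f^\star$. The point accepted at the final upper endpoint $t$ is $\varepsilon$-feasible and satisfies $f(x)\le t+\varepsilon/2\le f^\star+\varepsilon$. ∎

## Appendix B: Proofs for Sections 2 and 4

**Proof of Lemma 2.4.** The quantum Pinsker inequality [32] states that $\|P-P'\|_1^2\le2D(P,P')$ for positive definite matrices of trace one. Its diagonal case is the bound for $y$.

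Write $X=sP$ and $X'=tP'$, with $P,P'$ of trace one and $s,t\le16$. The function $s\log s$ is $\frac1{16}$-strongly convex on $(0,16]$. Hence

$$
D(X,X')=sD(P,P')+s\log\frac st-s+t\ge\frac s2\|P-P'\|_1^2+\frac{(s-t)^2}{32}.
$$

It follows that

$$
\|X-X'\|_1^2\le2s^2\|P-P'\|_1^2+2(s-t)^2\le64D(X,X').
$$

The bound on $\operatorname{dist}$ follows by Cauchy–Schwarz. Finally,

$$
|\langle y-y',\mathcal A(X-X')\rangle|\le\|y-y'\|_1\|X-X'\|_1\le8\sqrt{2D(y,y')D(X,X')}\le6D(z,z').\qquad∎
$$

**Proof of Lemma 4.1.** Put $R:=(I-P)\Delta$. We first show that

$$
\mathbb E\|R\|^2\le\frac{\|\Delta\|_1^2}{2s}.
\tag{B.1}
$$

If $2s+1\ge n$, then $R=0$. Otherwise, write a spectral decomposition $\Delta=V_1\Lambda_1V_1^\top+V_2\Lambda_2V_2^\top$, where $\Lambda_1$ holds the $s$ eigenvalues of largest modulus. The matrices $\Omega_j:=V_j^\top\Omega$ are independent and standard Gaussian. The range of $P$ contains that of $\Delta\Omega$, so

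$$
\|R\|^2\le\|\Delta-\Delta\Omega\Omega_1^+V_1^\top\|^2=\|\Lambda_2\|^2+\|\Lambda_2\Omega_2\Omega_1^+\|^2 .
$$

By (2.2), the right side has mean $2\|\Lambda_2\|^2$. Moreover,

$$
\|\Lambda_2\|^2\le\frac{\|\Lambda_1\|_1\|\Lambda_2\|_1}{s}\le\frac{\|\Delta\|_1^2}{4s}.
$$

This proves (B.1).

Now condition on $\Omega$. For both sketches, the error in coordinate $i$ has the form

$$
Z_i=\tfrac1s\operatorname{tr}(\Omega'^\top C_i\Omega')-\operatorname{tr}C_i .
$$

For $\mathcal S_s$ we have $C_i=A_iR$, so $\|C_i\|\le\|R\|$. For $\mathcal F_s$ we have $C_i=F^\top A_iF$ with $F:=M(I-P)$. In this case

$$
\|C_i\|^2=\operatorname{tr}\big((A_iFF^\top)^2\big)\le\|FF^\top\|^2=\|(I-P)M^2(I-P)\|^2\le\|R\|^2 .
$$

In both cases, $Z_i$ is a centered polynomial of degree two in Gaussian variables, with variance at most $2\|R\|^2/s$.

Gaussian hypercontractivity [21, Theorem 5.10] states that such a polynomial satisfies $\|Z_i\|_{L^u}\le(u-1)\|Z_i\|_{L^2}$ for $u\ge2$. Taking $u=2+2\log m=\sigma/2$, we get

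$$
\mathbb E\big[\max_iZ_i^2\,\big|\,\Omega\big]\le m^{2/u}u^2\,\frac{2\|R\|^2}s\le\frac{2\sigma^2\|R\|^2}s ,
$$

because $m^{2/u}\le e\le4$. Taking expectations and using (B.1) completes the proof. ∎

## References

1. A. D. Adeoye, P. Latafat, A. Bemporad. A proximal augmented Lagrangian method for nonconvex optimization with equality and inequality constraints. arXiv:2509.02894.
2. J. M. Aguirre, R. D. C. Monteiro, A. Sujanani. A low-rank augmented Lagrangian Frank-Wolfe-based method for SDPs with unbounded feasible regions. arXiv:2611.10812.
3. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
4. Z. Allen-Zhu, Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. ICML, 2017.
5. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.
6. M. Baes, M. Bürgisser, A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.* 23, 2013.
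7. N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.
8. F. G. S. L. Brandão, A. M. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.
9. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
10. S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.
11. Y. Carmon, J. C. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
12. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
13. A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.
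14. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
15. J. Demmel, I. Dumitriu, O. Holtz. Fast linear algebra is stable. *Numer. Math.* 108, 2007.
16. P. Dharangutte, C. Musco. Dynamic trace estimation. NeurIPS, 2021.
17. L. Ding, H. Lu, J. Yang. New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming. arXiv:2505.15775.
18. D. Garber, E. Hazan. Sublinear time algorithms for approximate semidefinite programming. *Math. Program.* 158, 2016.
19. G. N. Grapiglia, Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. arXiv:1906.05622.
20. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
21. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
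22. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
23. H. Li, H. Liu, D. Ge, Y. Ye. A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs. arXiv:2607.17933.
24. Q. Lin, R. Ma, Y. Xu. Inexact proximal-point penalty methods for constrained non-convex optimization. arXiv:1908.11518.
25. R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
26. Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Math. Program.* 110, 2007.
27. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.
28. S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
29. R. Shefi, M. Teboulle. Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization. *SIAM J. Optim.* 24, 2014.
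30. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
31. P. Tseng, D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Math. Program.* 60, 1993.
32. J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
33. D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS, 2022.
34. A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.* 3, 2021.
35. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *J. Mach. Learn. Res.* 21, 2020.
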